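# Density-Free Consistency of Error-Correcting Recursive Kernel Rules

Claude

*Autonomous unpublished manuscript*

**Summary.** The recursive kernel rule of Devroye and Wagner adds a kernel of width $h_n$ at every observation. We study the rule that adds a kernel only after a mistake and then lets its successive decisions vote. We assume that $X$ has a density and that $h_n$ is nonincreasing. The density and the posterior probabilities are arbitrary.

For a class of positive definite kernels that contains the Gaussian and exponential kernels, the weighted vote frequencies converge to the posterior probabilities in $L_1$ with probability one if $h_n\to0$ and $nh_n^d\to\infty$. For Bessel kernels of integer order they do so for all such distributions *if and only if* $\sum h_n^d=\infty$, so the bandwidth need not tend to 0. In particular, the unmodified voted perceptron with such a kernel, held fixed, is strongly Bayes risk consistent whenever $X$ has a density.

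## Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of an $R^d\times\{0,1\}$-valued pair $(X,Y)$. Write $\mu$ for the law of $X$ and $m(x)=P\{Y=1|X=x\}$. The error of an estimate $m_n$ is

$$I_n=\int|m_n(x)-m(x)|\,\mu(dx).$$

Devroye and Wagner (1980) introduced the recursive estimate

$$\sum_{i=1}^nY_iK((x-X_i)/h_i)\Big/\sum_{i=1}^nK((x-X_i)/h_i).\tag{1}$$

They proved that its error tends to 0 with probability one (w.p.1), for every density of $X$, when

$$h_n\to0\tag{2}$$

and

$$\sum_{n=1}^\infty h_n^d=\infty.\tag{3}$$

For monotone bandwidths neither condition can be dropped (Greblicki and Pawlak, 1987). Distribution-free versions are given by Györfi, Kohler and Walk (1998).

An older recursion is the error-correcting procedure of Rosenblatt (1958), in the kernel form of Aizerman, Braverman and Rozonoer (1964). With the bandwidths of (1), it reads

$$f_0=0,\qquad s_n(x)=1_{\{f_n(x)>0\}},\qquad f_n(x)=f_{n-1}(x)+(Y_n-s_{n-1}(X_n))\,K((x-X_n)/h_n).\tag{4}$$

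A correctly classified observation is discarded. There is no gain sequence, margin or penalty. When the classes overlap, mistakes never cease and the $s_n$ are in general poor rules (Remark 3). We show that $m$ can nevertheless be recovered from the frequency with which they vote for class 1. From now on,

$$m_n(x)=\sum_{i=1}^nh_i^d\,s_i(x)\Big/\sum_{i=1}^nh_i^d.\tag{5}$$

Three conditions are in force throughout:

$$\mu\text{ has a density }p,\tag{6}$$

$$h_1\ge h_2\ge\cdots>0,\tag{7}$$

$$K(x)=K_0(\|x\|),\qquad \limsup_{t\to\infty}\frac{K_0(t+1)}{K_0(t)}<1,\qquad \hat K(\xi)=\frac1{q(\|\xi\|^2)}.\tag{8}$$

In (8), $K_0$ is positive, continuous and strictly decreasing, $\hat K$ is the Fourier transform, and $q$ is positive and smooth with $q'>0$ on $[0,\infty)$. Examples are $e^{-\|x\|^2}$ and $e^{-\|x\|}$. Further examples are the *Bessel kernels of integer order* (also called Matérn kernels), defined by

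$$q(t)=(1+t)^k,\qquad k\text{ an integer},\quad k>d/2.\tag{9}$$

Multiplying $K$ by a positive constant does not change $s_n$. Thus $e^{-\|x\|}$ is covered by (9) when $d$ is odd.

**Theorem 1.** *Let* (6–8) *hold, and let $m_n$ be given by* (4) *and* (5).

(i) $I_n\to0$ w.p.1 *if* (2) *holds and*

$$nh_n^d\to\infty.\tag{10}$$

(ii) *For the kernels* (9), $I_n\to0$ w.p.1 *under* (3) *alone.*

(iii) *If* (3) *fails, there is a distribution satisfying* (6) *for which $P\{I_n\ge1/2\text{ for all }n\}>0$.*

No continuity of $p$ or $m$ is required, and $m$ may approach or attain 0 and 1 in any manner. This last point is the main difficulty. The recursion yields a bound on $|f_n|$ only with the weight $p\min(m,1-m)$, and the set where this weight is small may be dense.

*Remark 1 (Earlier Work on Error Correction).* For constant $h_n$, comparing (5) with $1/2$ gives the one-pass voted perceptron of Freund and Schapire (1999). Their bounds for overlapping classes, like those surveyed by Mohri and Rostamizadeh (2013), count the mistakes of the individual $s_n$. By Remark 3 such bounds cannot in general reach the Bayes error. Consistency theorems for online kernel methods, such as those of Ying and Zhou (2006), rely on small gains and a different loss.

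Two papers are close to ours in spirit. Gelfand, Chen, Welling and van der Maaten (2010) observed that perceptron votes match moments of the data. Lemma 3 below is a version of that fact. Babichev and Bach (2018) argued, for smooth likelihoods and a fixed universal kernel, that the averaged predictions of constant-gain stochastic gradient descent tend to $m$. Their argument presupposes that the iterates converge to a stationary law. Moment matching gives only weak convergence of $m_n$, which does not control $I_n$. Most of our work goes into excluding rapid oscillation of the votes in $x$.

*Remark 2 (Conditions on $h_n$ and $K$).* For the kernels (9), condition (3) is necessary and sufficient for density-free consistency. It admits constant bandwidths, for which (1) is biased, and also $h_n^d=1/(n\log(n+1))$, for which (10) fails. We do not settle the case of a Gaussian kernel with constant bandwidth, nor that of a singular $\mu$.

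*Remark 3 (Storage).* Under (3) and (6–8), Lemma 3 gives

$$\sum_{i=1}^nh_i^d\,1_{\{s_{i-1}(X_i)\ne Y_i\}}\Big/\sum_{i=1}^nh_i^d\to2E\{m(X)(1-m(X))\}\quad\text{w.p.1}.\tag{11}$$

The limit is the nearest neighbor error of Cover and Hart (1967). If $h_n^d=n^{-\alpha}$ with $0\le\alpha<1$, summation by parts removes the weights. The fraction of observations stored then tends to a limit that is at most twice the Bayes error.

*Remark 4 (Bounded Responses).* Suppose that $Y$ is real and $|Y|\le c$. Run (4) with the labels $1_{\{U_i<Y_i\}}$, where the $U_i$ are uniform on $[-c,c]$ and independent of everything else. Under the conditions of (i) or (ii), $c(2m_n-1)$ converges to $E\{Y|X=x\}$ in $L_1(\mu)$ w.p.1.

## An Application in Discrimination

Let $Y$ take values in $\{1,\ldots,M\}$, and put $p_j(x)=P\{Y=j|X=x\}$. Let $p_{nj}$ be the estimate (5) computed from the labels $1_{\{Y_i=j\}}$, and let $g_n(x)$ be an index that maximizes $p_{nj}(x)$. Write $L_n$ for the probability of error of $g_n$ given the data, and $L^*$ for the Bayes error. Inequality (19) of Devroye and Wagner (1980) is

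$$0\le L_n-L^*\le2\sum_{j=1}^M\int|p_{nj}-p_j|\,d\mu.\tag{12}$$

With two classes one may instead run (4) once and decide 1 when $m_n>1/2$. Then $L_n-L^*\le2I_n$. The next theorem holds for both rules.

**Theorem 2.** *Let* (7) *and* (8) *hold.*

(i) *Under* (2) *and* (10), $L_n\to L^*$ w.p.1 *whenever $X$ has a density.*

(ii) *For the kernels* (9), $L_n\to L^*$ w.p.1 *for all distributions in which $X$ has a density if and only if* (3) *holds. In particular, the voted perceptron with a kernel* (9) *and any constant bandwidth is strongly Bayes risk consistent for all these distributions.*

## Proofs

Except in the proof of Theorem 1(iii), we assume (3), which follows from (10). We also rescale so that $h_1=1$. Normalize $\int K=1$ and put

$$b=K(0),\qquad w_i=h_i^d,\qquad T_n=\sum_{i=1}^nw_i,\qquad \mathrm{Av}_n(a_i)=T_n^{-1}\sum_{i=1}^nw_ia_i,$$

$$e_i=Y_i-s_{i-1}(X_i),\qquad r_i=s_{i-1}-m,\qquad \kappa_i(x)=K((x-X_i)/h_i).$$

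Let $E_i$ denote expectation given the first $i-1$ observations. Then $f_i=f_{i-1}+e_i\kappa_i$ and $E_i\{e_ig(X_i)\}=-\int gr_i\,d\mu$. For a kernel $g$ we write $g_h(x)=h^{-d}g(x/h)$. Integrals without a stated measure are Lebesgue integrals.

Let $S=\{0<m<1\}$. Call a compact set $G\subset S$ *good* if the restrictions of $p$ and $m$ to $G$ are continuous and, for some $\delta>0$,

$$p(x)\min(m(x),1-m(x))\ge\delta,\qquad \mu(B(x,t))\le t^d/\delta\qquad(x\in G,\ t>0).\tag{13}$$

Here $B(x,t)$ is the ball of radius $t$ about $x$. By Lusin's theorem and the maximal theorem, there are good sets with $\mu(S\setminus G)$ arbitrarily small.

Fix a probability density $\rho$ such that $\hat\rho$ is smooth, nonnegative, radially nonincreasing and compactly supported. (Take for $\hat\rho$ a multiple of $\varphi*\varphi$, where $\varphi$ has these four properties.) Let $\theta$ range over $1,1/2,1/3,\ldots$, and abbreviate $\rho_{\theta h_i}$ to $\rho^i$. The symbol $\epsilon(\theta)$ denotes nonrandom quantities that do not depend on $i$ and tend to 0 with $\theta$.

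**Lemma 1.** *Let $\xi_i$ be a function of the first $i$ observations, with $|\xi_i|\le C\sqrt{T_i}$ and $\sum_{i\le n}E|\xi_i|\le CT_n$. Then $T_n^{-1}\sum_{i\le n}(\xi_i-E_i\xi_i)\to0$* w.p.1.

*Proof.* We have $\sum E\xi_i^2/T_i^2\le C\sum E|\xi_i|/T_i^{3/2}$. The terms with $2^j\le T_i<2^{j+1}$ contribute $O(2^{-j/2})$. Apply the martingale convergence theorem and Kronecker's lemma. Q.E.D.

Introduce the inner products

$$\langle u,v\rangle_h=(2\pi)^{-d}\int\hat u(\xi)\overline{\hat v(\xi)}\,q(h^2\|\xi\|^2)\,d\xi.$$

The norm $\|u\|_h$ is nondecreasing in $h$ and dominates the $L_2$ norm. By Fourier inversion,

$$\langle u,\kappa_i\rangle_{h_i}=w_iu(X_i),\qquad \|\kappa_i\|_{h_i}^2=bw_i.\tag{14}$$

The next lemma adapts the classical perceptron estimate (Novikoff, 1962) to changing norms.

**Lemma 2.** *Let $D_i=\|f_{i-1}\|^2_{h_{i-1}}-\|f_{i-1}\|^2_{h_i}\ge0$. Then*

$$\|f_n\|_{h_n}^2+\sum_{i=2}^nD_i\le bT_n,\tag{15}$$

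$$\limsup_n\mathrm{Av}_n\Big(2\int r_if_{i-1}\,d\mu-be_i^2\Big)\le0\quad\text{w.p.1}.\tag{16}$$

*If $G$ is good and $\lambda_i=\int_G|f_{i-1}|$, then*

$$E\,\mathrm{Av}_n(\lambda_i)\le \frac b{2\delta},\qquad\limsup_n\mathrm{Av}_n(\lambda_i)\le\frac b{2\delta}\quad\text{w.p.1}.\tag{17}$$

*Proof.* The variable $\xi_i=-w_ie_if_{i-1}(X_i)$ is nonnegative. Expanding $\|f_{i-1}+e_i\kappa_i\|_{h_i}^2$ by (14) and summing gives

$$\|f_n\|_{h_n}^2+\sum_{i=2}^nD_i+2\sum_{i=1}^n\xi_i=b\sum_{i=1}^nw_ie_i^2.$$

This proves (15), and also $\sum_{i\le n}\xi_i\le bT_n/2$. By (14) and (15), $\xi_i\le b\sqrt{T_i}$. Since $E_i\xi_i=w_i\int r_if_{i-1}\,d\mu$, Lemma 1 gives (16). Finally, $r_if_{i-1}\ge\min(m,1-m)|f_{i-1}|$, so $E_i\xi_i\ge\delta w_i\lambda_i$. This gives (17). Q.E.D.

**Lemma 3.** *With probability one, $\mathrm{Av}_n(\rho^i*(pr_i))\to0$ in $L_2(R^d)$ for every $\theta$, and*

$$\mathrm{Av}_n\Big(\int gr_i\,d\mu\Big)\to0\qquad\text{for all }g\in L_1(\mu).\tag{18}$$

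*Moreover,* (11) *holds.*

*Proof.* Define the function $a$ on $[0,\infty)$ by

$$a(\|\xi\|^2)=q(\|\xi\|^2)\,\hat\rho(\theta\xi).\tag{19}$$

It is Lipschitz and has compact support. It therefore has bounded variation and, because $q'>0$, satisfies $|a(t)-a(t')|\le C|q(t)-q(t')|$.

Let $a_i=a(h_i^2\|\xi\|^2)$ and $v_n=\sum_{i\le n}w_ie_i\rho^i(\cdot-X_i)$. Then

$$\hat v_n=\sum_{i=1}^na_i(\hat f_i-\hat f_{i-1})=a_n\hat f_n+\sum_{i=2}^n(a_{i-1}-a_i)\hat f_{i-1}.$$

By (7), $\sum|a_{i-1}-a_i|\le C$. The Cauchy–Schwarz inequality bounds the squared modulus of the last sum by $C\sum|a_{i-1}-a_i||\hat f_{i-1}|^2$, whose integral is at most $C\sum D_i$. Thus $\int v_n^2\le CT_n$ by (15), and $v_n/T_n\to0$ in $L_2$.

The $i$-th term of $v_n$ has conditional mean $-w_i\rho^i*(pr_i)$ and squared $L_2$ norm at most $Cw_i$. Since $\sum w_i/T_i^2<\infty$, the Hilbert space martingale convergence theorem and Kronecker's lemma give the first assertion.

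If $g$ is continuous with compact support, then $\sup|\rho^i*g-g|\le\epsilon(\theta)$. Integrating the first assertion against $g$ and letting $\theta\to0$ proves (18) for such $g$. These functions are dense in $L_1(\mu)$ and $|r_i|\le1$, so (18) follows.

For every Borel set $G$,

$$E_i\{e_i^21_G(X_i)\}=\int_G\big(2m(1-m)+(1-2m)r_i\big)\,d\mu.\tag{20}$$

With $G=R^d$, (18) and Lemma 1 yield (11). Q.E.D.

**Lemma 4.** *With probability one,* $\displaystyle\lim_{\eta\to0}\limsup_n\mathrm{Av}_n\big(\mu\{x\in S:|f_{i-1}(x)|\le\eta\}\big)=0.$

*Proof.* We may assume $\mu(S)>0$. Put $h_\infty=\lim h_n$ and $\tilde p=p\min(m,1-m)$. Fix $x$ with $\tilde p(x)>0$, and let $\nu_h$ and $\tilde\nu_h$ be the measures with densities $z\mapsto p(x+hz)$ and $z\mapsto\tilde p(x+hz)$.

As $h\to h_\infty$, these densities converge in $L_1(K(z)dz)$ to those of $\nu=\nu_{h_\infty}$ and $\tilde\nu=\tilde\nu_{h_\infty}$. For $h_\infty>0$ this is the continuity of dilations in $L_1$. For $h_\infty=0$ it holds at Lebesgue points of $p$ and $\tilde p$ (Stein, 1970, Ch. III, §2.2), and we take $x$ to be one. Set

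$$\alpha(\eta)=\tilde\nu\{K\ge3\eta\},\qquad\beta(\eta)=\int\min(1,K/\eta)\,d\nu,\qquad\zeta(\eta)=\sup_{t>4\eta}\nu\{|K-t|\le2\eta\}.$$

We claim that

$$\beta=O(\alpha)\quad\text{and}\quad\zeta=o(\alpha)\qquad\text{as }\eta\to0.\tag{21}$$

If $h_\infty>0$, then $\alpha$ has a positive limit and $\beta$ is bounded. Also $\zeta\to0$, because $\nu$ is finite and the level sets of $K$ are null.

If $h_\infty=0$, both measures are positive multiples of Lebesgue measure. Let $R\to\infty$ be the radius of the ball $\{K\ge3\eta\}$. By the decay condition in (8), $\alpha$ and $\beta$ are both of order $R^d$. The set in the definition of $\zeta$ lies in the shell $\{t/2\le K\le3t/2\}$, which has bounded width and radius at most $R+O(1)$. Hence $\zeta=O(R^{d-1})$, and (21) is proved.

Let $\phi$ equal 1 on $[-\eta,\eta]$, vanish outside $[-2\eta,2\eta]$, and be linear in between. Put $\xi_i=\phi(f_i(x))-\phi(f_{i-1}(x))$. Since $|\xi_i|\le\min(1,\kappa_i(x)/\eta)$, Lemma 1 applies. The sum of the $\xi_i$ telescopes, so $\mathrm{Av}_n(E_i\xi_i/w_i)\to0$ w.p.1.

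Given $X_i$ and the past, a mistake has probability at least $\min(m,1-m)(X_i)$. Hence, up to a term $o(1)$,

$$E_i\xi_i/w_i\le\begin{cases}-\alpha(\eta),&|f_{i-1}(x)|\le\eta,\\ \beta(\eta),&\eta<|f_{i-1}(x)|\le4\eta,\\ \zeta(\eta),&|f_{i-1}(x)|>4\eta.\end{cases}$$

Write $\pi_n(\eta)=\mathrm{Av}_n(1_{\{|f_{i-1}(x)|\le\eta\}})$. By (21), for all small $\eta$ of the form $4^{-l}$, w.p.1,

$$\limsup_n\big[\pi_n(\eta)-C(\pi_n(4\eta)-\pi_n(\eta))\big]\le\zeta(\eta)/\alpha(\eta).$$

Average this inequality over $\eta,4\eta,\ldots,4^{J-1}\eta$ and let $\eta\to0$. We obtain $\lim_{\eta\to0}\limsup_n\pi_n(\eta)\le C/J$ for every $J$. This limit is therefore 0 w.p.1, for $\mu$-almost all $x\in S$. Fubini's theorem and Fatou's lemma complete the proof. Q.E.D.

For $\eta>0$, let $\sigma_i(x,y)$ be the indicator that $s_{i-1}(x)\ne s_{i-1}(y)$ and $|f_{i-1}(x)|>\eta$. We measure the oscillation of a vote by

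$$\Gamma_i(G)=\int_G\int_G\rho^i(x-y)\,\sigma_i(x,y)\,p(x)\,dy\,dx.$$

Put also $\omega(x,y)=|p(x)-p(y)|+|p(x)m(x)-p(y)m(y)|$. Then

$$\big|(pr_i)(x)-(pr_i)(y)-p(x)(s_{i-1}(x)-s_{i-1}(y))\big|\le\omega(x,y).\tag{22}$$

**Lemma 5.** *Suppose that for all $\eta,\varepsilon>0$ there is a compact $G\subset S$ with $\mu(S\setminus G)\le\varepsilon$ and*

$$\limsup_{\theta\to0}\,\limsup_n\mathrm{Av}_n(\Gamma_i(G))\le\varepsilon\quad\text{w.p.1}.\tag{23}$$

*Then $I_n\to0$* w.p.1.

*Proof.* Let $R_n=\mathrm{Av}_n(r_i)$. By (7) and summation by parts, $|m_n-m-R_n|\le1/T_n$. On each of the sets $\{m=0\}$ and $\{m=1\}$ the function $R_n$ has a fixed sign. So (18) gives $\int_{S^c}|R_n|\,d\mu\to0$.

By (22) and the continuity of translation in $L_1$,

$$\int_G|pr_i-\rho^i*(pr_i)|\le\Gamma_i(G)+\mu\{x\in S:|f_{i-1}(x)|\le\eta\}+\epsilon(\theta).$$

The pairs with $x\in G$ and $y\notin G$ have been absorbed in $\epsilon(\theta)$. Average over $i$, apply Lemma 3 on the bounded set $G$, and let $\theta\to0$. This gives

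$$\limsup_nI_n\le2\varepsilon+\limsup_n\mathrm{Av}_n\big(\mu\{x\in S:|f_{i-1}(x)|\le\eta\}\big).$$

Now apply Lemma 4. Q.E.D.

We verify (23) by monotonicity, in the spirit of Minty (1962). If one of $F,u$ is bounded and the other integrable, then

$$2\int F\,(u-\rho^i*u)=\iint\rho^i(x-y)\,(F(x)-F(y))(u(x)-u(y))\,dx\,dy.\tag{24}$$

Suppose that on $G$ we have $F=pr_i$, that $u$ has the sign of $f_{i-1}$ there, and that $|u|\ge\min(|f_{i-1}|,\eta)$ there. By (22), for $x,y\in G$,

$$(F(x)-F(y))(u(x)-u(y))\ge\eta\,p(x)\sigma_i(x,y)-\omega(x,y)(|u(x)|+|u(y)|).\tag{25}$$

*Proof of Theorem 1(i).* Fix $\eta$, $\theta$, a good set $G$ and a level $H\ge\max(1,2b,\eta)$. Let $u_i$ be $f_i$ truncated at $\pm H$ on $G$, and 0 elsewhere.

Let $\psi$ be the Schwartz function with Fourier transform (19), so that $\psi*K=\rho_\theta$. Define the nonnegative quadratic form

$$V_h(u)=\int u\,(\psi_h*u),$$

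and put $\xi_i=V_{h_i}(u_i)-V_{h_i}(u_{i-1})$.

The $u_i$ are uniformly bounded in $L_2$, and $a(t)$ and $ta'(t)$ are bounded. Hence $V_h(u_i)\le C$ and $|V_h(u_i)-V_{h'}(u_i)|\le C|\log(h/h')|$. It follows that

$$\Big|\sum_{i\le n}\xi_i\Big|\le C(1+\log(1/h_n)).$$

By (10), $\log(1/h_n)=O(\log n)=o(T_n)$. Since $|u_i-u_{i-1}|\le\kappa_i$, we also have $|\xi_i|\le Cw_i$. Lemma 1 now shows that

$$\mathrm{Av}_n(E_i\xi_i/w_i)\to0\quad\text{w.p.1}.\tag{26}$$

Next we bound $E_i\xi_i$ from below. Write $h=h_i$, and put

$$Z_i=G^c\cup\{|f_{i-1}|>H/2\},\qquad\tau_i=\mu(G\cap Z_i).$$

Then $u_i-u_{i-1}=e_i\kappa_i-z_i$, where $|z_i|\le\kappa_i1_{Z_i}$. Since $\psi_h*\kappa_i=w_i\rho^i(\cdot-X_i)$,

$$\xi_i=2w_ie_i(\rho^i*u_{i-1})(X_i)-2\int z_i\,(\psi_h*u_{i-1})+V_h(e_i\kappa_i-z_i).$$

In what follows $C_\theta$ does not depend on $H$, and the terms $o(1)$ are nonrandom. By (2), $K_h*p\to p$ in $L_1$, and $|\psi_h|*1_G\to1_G\int|\psi|$ boundedly in measure. Therefore

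$$E_i\Big|\int z_i\,(\psi_h*u_{i-1})\Big|\le w_iH\int_{Z_i}(|\psi_h|*1_G)(K_h*p)\le w_i(C_\theta H\tau_i+o(1)).$$

Put $b_\theta=(K*\rho_\theta)(0)\le b$, so that $V_h(\kappa_i)=b_\theta w_i$. As $V_h\ge0$ and $w_i\rho^i\le C_\theta$,

$$V_h(e_i\kappa_i-z_i)\ge1_G(X_i)\Big(b_\theta w_ie_i^2-C_\theta\int_{Z_i}\kappa_i\Big).$$

Here

$$E_i\Big\{1_G(X_i)\int_{Z_i}\kappa_i\Big\}=w_i\int_{Z_i}K_h*(p1_G)=w_i(\tau_i+o(1)).$$

Insert these bounds in (26) and use (18) and (20). We find that, w.p.1,

$$\limsup_n\mathrm{Av}_n\Big(-2\int r_i(\rho^i*u_{i-1})\,d\mu-C_\theta H\tau_i\Big)\le-b_\theta\int_G2m(1-m)\,d\mu.$$

On the other hand $r_iu_{i-1}\le r_if_{i-1}$ everywhere. By (16) and (11),

$$\limsup_n\mathrm{Av}_n\Big(2\int r_iu_{i-1}\,d\mu\Big)\le b\int2m(1-m)\,d\mu.$$

Add the last two inequalities, and apply (24) and (25) with $F=pr_i$ and $u=u_{i-1}$. Because $|u|\le H$ and $h_i\to0$, the term containing $\omega$ contributes $o(1)$. So do the pairs with exactly one point in $G$. Pairs with no point in $G$ contribute nothing. Thus, w.p.1,

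$$\limsup_n\mathrm{Av}_n\big(\eta\Gamma_i(G)-C_\theta H\tau_i\big)\le b-b_\theta+b\mu(S\setminus G).\tag{27}$$

Finally, average (27) over $J$ levels $H,2H,\ldots,2^{J-1}H$. The $J$ corresponding products $H\tau_i$ sum to at most $4\int_G|f_{i-1}|\,d\mu$. Since $p$ is bounded on $G$, (17) shows that their contribution is $O(1/J)$. Hence (27) holds without the term $C_\theta H\tau_i$.

As $\theta\to0$ we have $b_\theta\to b$, and $\mu(S\setminus G)$ can be made arbitrarily small. Lemma 5 applies. Q.E.D.

This argument used (2) to neglect the influence of $G^c$ on $G$, and (10) to neglect the change of bandwidth. Neither is available in part (ii). There we replace $f_n$ outside $G$ by a Whitney extension built from local polynomial fits, a construction familiar from the theory of Sobolev spaces (see Jones, 1981). The extended function turns out to have a bounded drift that is unchanged on $G$.

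From here on (9) holds. Let $A_h=(1-h^2\Delta)^k$, where $\Delta$ is the Laplacian. Then $A_hK_h$ is the unit mass at 0. The space with norm $\|\cdot\|_h$ is the Sobolev space $\mathcal H^k$, and $\|u\|_h^2$ is comparable to $\sum_{|\alpha|\le k}h^{2|\alpha|}\int|\partial^\alpha u|^2$, uniformly in $h$.

We use the following standard properties of Bessel kernels (Aronszajn and Smith, 1961). The kernel $K$ is smooth away from 0, and all its derivatives decay exponentially. Its distributional derivatives of order less than $2k$ are integrable functions. Finally,

$$|\partial^\alpha K(x)|\le C\|x\|^{2k-d-|\alpha|}\qquad(x\ne0,\ |\alpha|=2k\pm1).\tag{28}$$

Say that $G'$ is *thick at* $G$ if the proportion of $B(x,t)$ lying outside $G'$ tends to 0 with $t$, uniformly for $x\in G$. Below, $\gamma$ denotes constants that depend only on $d$, $k$ and $\delta$. Constants $C$ may also depend on the sets. Neither depends on $h$.

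**Lemma 6.** *Let $G\subset G'$ be nonempty compact sets satisfying* (13), *with $G'$ thick at $G$. There are a linear operator $\mathcal E$ on $\mathcal H^k$ and a number $\ell_1>0$ such that the following hold for all $h\in(0,1]$.*

(a) *$\mathcal Eu=u$ on $G$, $\mathcal Eu$ vanishes outside a fixed ball, and $\int_{G^c}|\mathcal Eu|\le\gamma\int_{G'\setminus G}|u|$. At distance at least $\ell_1$ from $G$, the derivatives of $\mathcal Eu$ of order at most $2k$ are bounded by $C\int_{G'}|u|$.*

(b) *$\|\mathcal Eu-u\|_h^2\le C\sum_{|\alpha|\le k}h^{2|\alpha|}\int_{G^c}|\partial^\alpha u|^2$. In particular, $\|\mathcal Eu\|_h\le C\|u\|_h$.*

(c) *If $r$ is measurable and $|r|\le1$, the distribution $F=A_h\mathcal E(K_h*(pr))$ is a function with $|F|\le C$. It equals $pr$ on $G$, and $|F|\le\gamma$ within distance $3\ell_1$ of $G$.*

*Proof.* By Whitney's theorem (Stein, 1970, Ch. VI, §1), $G^c$ is a union of closed cubes $Q$ with disjoint interiors and

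$$\operatorname{diam}Q\le\operatorname{dist}(Q,G)\le4\operatorname{diam}Q.$$

Each cube touches at most $12^d$ others, whose sides are within a factor 4 of its side $\ell$. The concentric dilate $Q^*=\frac98Q$ lies in $G^c$ and meets only cubes that touch $Q$. There is a smooth partition of unity $\{\chi_Q\}$ on $G^c$, with $\chi_Q$ supported in $Q^*$ and $|\partial^\alpha\chi_Q|\le\gamma\ell^{-|\alpha|}$ for $|\alpha|\le2k$.

By thickness there is $\ell_0\le1$ such that at least half of each cube with $\ell\le\ell_0$ lies in $G'$. Call these cubes *small*, and set $\ell_1=\ell_0/12$. For small $Q$, let $P_Qu$ be the least squares fit to $u$ on $Q\cap G'$ by a polynomial of degree at most $2k$. For the other cubes let $P_Qu=0$. Define

$$\mathcal Eu=u+\sum_Q\chi_Q(P_Qu-u).\tag{29}$$

Thus $\mathcal Eu=u$ on $G$, and $\mathcal Eu=\sum\chi_QP_Qu$ on $G^c$.

*Part (a).* By compactness, a polynomial $P$ of degree at most $2k$ satisfies $|P|\ge\gamma^{-1}\sup_Q|P|$ on three quarters of $Q$. For $P=P_Qu$ this gives

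$$\sup_QP^2\le\gamma\ell^{-d}\int_{Q\cap G'}P^2=\gamma\ell^{-d}\int_{Q\cap G'}Pu.$$

Consequently,

$$|\partial^\alpha(\chi_QP_Qu)|\le\gamma\ell^{-d-|\alpha|}\int_{Q\cap G'}|u|,\qquad|\alpha|\le2k.\tag{30}$$

The small cubes lie in a bounded set, and only finitely many of their dilates reach distance $\ell_1$ from $G$. So (a) follows from (30).

*Part (b).* It suffices to bound the squared norm of each term of the series in (29) by $C\sum_{|\alpha|\le k} h^{2|\alpha|}\int_{Q^*}|\partial^\alpha u|^2$. The bounded overlap of the $Q^*$ then gives (b), as well as the convergence of the series in $\mathcal H^k$.

If $\ell>\min(h,\ell_0)$, then $h/\ell\le C$, and the bound follows from (30) and Leibniz's rule. Otherwise $Q$ is small, and the term does not change when a polynomial of degree less than $k$ is subtracted from $u$. By Poincaré's inequality and (30), its derivatives of order $j\le k$ have $L_2$ norm at most $\gamma\ell^{k-j}\|\nabla^ku\|_{L_2(Q^*)}$. Since $h^j\ell^{k-j}\le h^k$, the bound follows.

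*Part (c).* Let $v=K_h*(pr)$. Fix a small cube $Q$ and put $t=\min(\ell,h)$. We claim that there is a polynomial $\pi$ of degree at most $2k$ such that

$$\int_{10Q}|\partial^\alpha(v-\pi)|\le\gamma\ell^d(t/h)^{2k}t^{-|\alpha|}\quad(|\alpha|<2k),\qquad|A_h\pi|\le\gamma\ \text{ on }10Q.\tag{31}$$

By (13), a ball of radius $R\ge\ell$ about the center of $Q$ has $\mu$-measure at most $\gamma R^d$.

If $\ell>h$, take $\pi=0$. The integral in (31) is then at most

$$\gamma\int|\partial^\alpha K_h(y)|(\ell+\|y\|)^d\,dy\le\gamma\ell^dh^{-|\alpha|}.$$

If $\ell\le h$, rescale so that $h=1$. The bound on the mass of balls is unaffected. Write $v=v_1+v_2$, where $v_1=K*(pr1_{20Q})$. By (28),

$$\int_{10Q}|\nabla^{2k-1}v_1|\le\gamma\ell^{d+1},\qquad\sup_{10Q}|\nabla^{2k+1}v_2|\le\gamma/\ell.$$

Approximate $v_1$ by a polynomial of degree at most $2k-2$, using Poincaré's inequality in $L_1$. Approximate $v_2$ by its Taylor polynomial of degree $2k$. The sum $\pi$ satisfies the first part of (31).

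For the second part, let $\varphi$ be a fixed test function rescaled to $10Q$. Then

$$\Big|\int\varphi A_1\pi\Big|=\Big|\int\varphi pr-\int(v-\pi)A_1\varphi\Big|\le\gamma\ell^d.$$

Finitely many such test functions determine a norm on the polynomials of degree at most $2k$. This proves (31).

Now let $0<\operatorname{dist}(x,G)\le3\ell_1$. The cube $Q$ containing $x$ and all cubes $Q'$ touching it are small. Near $x$,

$$\mathcal Ev=\pi+\sum_{Q'}\chi_{Q'}P_{Q'}(v-\pi).$$

Each $Q'$ lies in $10Q$, and $A_h$ is a linear combination of the $h^{|\alpha|}\partial^\alpha$ with $|\alpha|\le2k$. So (30) and (31) give $|A_h\mathcal Ev(x)|\le\gamma$. At greater distances from $G$, (a) and $\int|v|\le1$ give the bound $C$.

It remains to show that no singular term appears on $G$. For small $Q$, apply Leibniz's rule to

$$\chi_Q(P_Qv-v)=\chi_QP_Q(v-\pi)-\chi_Q(v-\pi).$$

The derivatives of $v$ of order $2k$ enter only through $\chi_QA_h(v-\pi)=\chi_Q(pr-A_h\pi)$. By (30) and (31), $A_h[\chi_Q(P_Qv-v)]$ is a function supported in $Q^*$ with $L_1$ norm at most $\gamma\ell^d$. These norms are summable.

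The remaining terms of (29) add up to $-\chi v$, where $\chi$ has bounded derivatives and vanishes near $G$. Thus $A_h(\chi v)$ is integrable as well. Hence $F-pr$ is an integrable function that vanishes on $G$. Since $p\le\gamma$ almost everywhere on $G$ by (13), the lemma is proved. Q.E.D.

*Proof of Theorem 1(ii).* By Lemma 5 we may assume $\mu(S)>0$. Fix $\eta>0$, $0<\varepsilon<\mu(S)$, and a good set $G_0$ with $\mu(S\setminus G_0)\le\varepsilon/2$. Put $\lambda_i=\int_{G_0}|f_{i-1}|$.

Let $J$ be a positive integer. By the Lebesgue density theorem and Egorov's theorem, there are compact sets $G_0\supset G_1\supset\cdots\supset G_{J+1}$, each thick at the next, with $\mu(G_0\setminus G_{J+1})\le\varepsilon/2$. We shall prove one inequality for each layer and then add them. This is the slicing device of De Giorgi (1975).

Fix $1\le j\le J$, and let $\mathcal E$ be the operator of Lemma 6 for $G=G_j$ and $G'=G_{j-1}$. Let $u_i=\mathcal Ef_i$, and let $F_i$ be the function in (c) for $h=h_i$ and $r=r_i$. By (a), $\int|u_{i-1}|\le\gamma\lambda_i$. Put

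$$\Phi_i=2\int F_i\,(u_{i-1}-\rho^i*u_{i-1}).$$

We first show that

$$\limsup_n\mathrm{Av}_n(\Phi_i)\le\epsilon(\theta)\quad\text{w.p.1}.\tag{32}$$

Consider the quadratic form $W_h(u)=\langle u-\rho_{\theta h}*u,u\rangle_h$. Its Fourier multiplier is $(1-\hat\rho(\theta h\xi))\,q(h^2\|\xi\|^2)$. Hence $0\le W_h(u)\le\|u\|_h^2$, and $W_h(u)$ is nondecreasing in $h$. Therefore

$$0\le W_{h_n}(u_n)\le\sum_{i=1}^n\big(\xi_i+W_{h_i}(\mathcal E\kappa_i)\big),\qquad\xi_i=2e_i\langle u_{i-1}-\rho^i*u_{i-1},\mathcal E\kappa_i\rangle_{h_i}.$$

For $g\in\mathcal H^k$, and $r$ and $F$ as in (c),

$$\int r(x)\,\langle g,\mathcal EK_h(\cdot-x)\rangle_h\,\mu(dx)=\int gF.$$

Taking $r=r_i$ shows that $E_i\xi_i=-w_i\Phi_i$. Taking for $r(x)$ the sign of the inner product shows that $E_i|\xi_i|\le Cw_i\lambda_i$. By (b), (14) and (15), we also have $|\xi_i|\le C\sqrt{T_i}$ and $W_{h_i}(\mathcal E\kappa_i)\le Cw_i$. In view of (17), Lemma 1 applies to both sums. The left side of (32) is thus at most

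$$\limsup_n\int h_n^d\,W_{h_n}\big(\mathcal EK_{h_n}(\cdot-x)\big)\,\mu(dx).$$

The integrand is bounded uniformly in $n$, $x$ and $\theta$. It suffices to show that, for almost every $x$, its upper limit in $n$ tends to 0 with $\theta$. There are three cases.

*Case 1: $h_n\to h_\infty>0$.* Then $K_{h_n}\to K_{h_\infty}$ in $\mathcal H^k$. The upper limit is at most $W_1(\mathcal EK_{h_\infty}(\cdot-x))$, and $W_1(u)\to0$ as $\theta\to0$ for every fixed $u\in\mathcal H^k$.

*Case 2: $h_n\to0$, and $x$ is a point of density of $G$.* By (b),

$$h^d\|\mathcal EK_h(\cdot-x)-K_h(\cdot-x)\|_h^2\le C\sum_{|\alpha|\le k}\int_{\{z:\,x+hz\notin G\}}|\partial^\alpha K(z)|^2\,dz\to0.$$

So the limit is $h^dW_h(K_h)=W_1(K)$, which tends to 0 with $\theta$.

*Case 3: $h_n\to0$ and $x\notin G$.* Split $K_h(\cdot-x)$ by a fixed smooth cutoff that equals 1 near $x$ and has compact support in $G^c$. The outer part tends to 0 in $\mathcal H^k$, by exponential decay. The inner part has $L_1$ norm at most 1 and meets a fixed finite set of cubes, so its image under $\mathcal E$ is bounded in $\mathcal H^k$ by (30). Because of the factor $h^d$, the limit is 0.

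This proves (32). We now bound $\Phi_i$ from below, using (24) with $F=F_i$ and $u=u_{i-1}$. By (25) and the uniform continuity of $p$ and $m$ on $G_0$, the pairs $x,y\in G$ contribute at least $\eta\Gamma_i(G)-\epsilon(\theta)\lambda_i$. For the other pairs we may assume by symmetry that $y\notin G$, and we estimate absolute values.

The pairs with $\|x-y\|>\ell_1$ contribute at most $\epsilon(\theta)\lambda_i$, since $|F|\le C$.

Next suppose $\|x-y\|\le\ell_1$ and $\operatorname{dist}(y,G)\ge2\ell_1$. By (a), $|u(x)-u(y)|\le C\lambda_i\|x-y\|$, and this difference vanishes outside a fixed bounded set. These pairs also contribute at most $\epsilon(\theta)\lambda_i$.

For the remaining pairs, both $|F(x)|$ and $|F(y)|$ are at most $\gamma$. Their contribution is at most

$$\gamma\int_{G^c}|u|+\gamma\int_G|f_{i-1}|\,(\rho^i*1_{G^c})\le\gamma\int_{G_{j-1}\setminus G_{j+1}}|f_{i-1}|+\epsilon(\theta)\lambda_i.$$

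Here we used (a), and the fact that $\rho^i*1_{G^c}\le\epsilon(\theta)$ on $G_{j+1}$ by thickness. Altogether,

$$\eta\Gamma_i(G_J)\le\eta\Gamma_i(G_j)\le\Phi_i+\gamma\int_{G_{j-1}\setminus G_{j+1}}|f_{i-1}|+\epsilon(\theta)\lambda_i.$$

Add these inequalities for $j=1,\ldots,J$. Each point lies in at most two of the sets $G_{j-1}\setminus G_{j+1}$. By (32) and (17),

$$\limsup_{\theta\to0}\,\limsup_n\mathrm{Av}_n(\Gamma_i(G_J))\le\frac{\gamma b}{\delta\eta J}\quad\text{w.p.1}.$$

Since $\gamma$ does not depend on $J$ or on the layers, (23) holds with $G=G_J$ when $J$ is large. Lemma 5 completes the proof. Q.E.D.

*Proof of Theorem 1(iii).* Let $X$ be uniform on $[0,1]^d$ and let $m\equiv1/3$. On this cube, $\kappa_1\ge c$ for a constant $c>0$. Choose $N$ with $\sum_{i>N}w_i<c/4$.

With probability $3^{-N}$ we have $Y_1=\cdots=Y_N=1$, and then $f_1=\cdots=f_N=\kappa_1$. Since $\int\sum_{i>N}\kappa_i<c/4$, Markov's inequality gives $\sum_{i>N}\kappa_i<c$ on a set of $\mu$-measure at least $3/4$. On that set $s_n=1$ for all $n\ge1$, so $m_n=1$ there. Hence $I_n\ge1/2$. Q.E.D.

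*Proof of Theorem 2.* The convergence statements follow from Theorem 1 and (12), or from $L_n-L^*\le2I_n$.

If (3) fails, use the two-class example just given. On the event and the set described there, the estimate for class 1 equals 1. The estimate for the other class is less than 1, since its first vote is 0. Both rules therefore choose class 1 on that set, and $L_n-L^*\ge1/4$ for all $n$ with positive probability. Q.E.D.
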